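\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.} }

\title{The undecidability of the sample size exponent of causal effect estimators for discrete DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuipers and Moffa [arXiv:2503.14242] found that both adjustment estimators for a binary v-structure can generally be improved by combining them. We ask for which graphs adjustment can be improved in rate. Take a known, fully observed DAG with binary treatment and outcome, treatment probabilities bounded away from 0 and 1, and $K$ levels for every other variable. We show that no algorithm can tell from the graph whether uniformly consistent estimation is possible with a smaller power of $K$ observations than the smallest adjustment set needs. The proof builds chains of v-structures for which the saving in the exponent measures the distance of a given vector from the closed cone of entropy vectors, and then applies an undecidability theorem of Yashfe.
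\end{abstract}

\section{Recap}

To leading order in the sample size, the best adjustment set in a fully observed DAG can be read from the graph \citep{hpm22,rs20}. \citet{km22} showed that this fails in finite samples already for the v-structure $X\to Y\leftarrow Z$, where the choice depends on the probability tables. They later found that a combination of the two adjustment estimators generally does better than both \citep{km25}.

One may still hope for a graphical answer to a coarser question. If we take the worst case over all tables, and ignore constant and logarithmic factors, when can adjustment be beaten?

\step{The setting} Let $G$ be a known DAG in which $X$ is an ancestor of $Y$. Both are binary, every other variable takes values in $\{0,\ldots,K-1\}$, and all variables are observed. We fix $0<\eta<\frac12$ throughout. The probability tables $\theta$ are unknown and arbitrary, apart from the overlap condition
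\begin{equation}
\eta\le p(X=1\mid \mathrm{pa}(X))\le 1-\eta .
\end{equation}
From $N$ independent observations we estimate $\psi=\psi_1-\psi_0$, where $\psi_x=p(Y=1\mid \mathrm{do}(X=x))$. The \emph{sample size exponent} is
\begin{equation}
e(G)=\inf\Big\{\alpha\ge0:\ \inf_{\hat\psi}\sup_\theta E_\theta|\hat\psi-\psi|\to0 \text{ as } K\to\infty \text{ with } N=\lceil K^\alpha\rceil\Big\}.
\end{equation}
Risks are continuous in $\theta$, so nothing changes if all table entries are required to be positive.

Let $m(G)$ be the smallest size of a set satisfying the back-door criterion. Stratifying on such a set gives mean squared error $O(K^{2m(G)}/N^2+1/N)$ \citep[Theorem 1]{zbhk24}, and so
\begin{equation}\label{eq:em}
e(G)\le m(G).
\end{equation}
For a single unrestricted confounder, \citet{zbhk24} show that stratification is optimal up to logarithmic factors, which motivates the search for small adjustment sets \citep{csbs24}. We call adjustment \emph{rate optimal} for $G$ if equality holds in \eqref{eq:em}.

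\step{The results} This property depends only on the graph, but it has no checkable graphical characterisation.

\begin{theorem}\label{thm:main}
There is no algorithm which, given $(G,X,Y)$, decides whether $e(G)=m(G)$.
\end{theorem}

To explain why, write $[n]=\{1,\ldots,n\}$. Let $\overline{\Gamma}{}^*_n$ be the closure of the set of entropy vectors $(H(\xi_S))_{S\subseteq[n]}$ of finitely valued random variables $\xi_1,\ldots,\xi_n$. It is a convex cone \citep{zy97}. Its members are \emph{polymatroids}, meaning monotone submodular set functions which vanish on the empty set. Define
\begin{equation}
\Delta(h)=\min_{g\in\overline{\Gamma}{}^*_n}\ \max_{S\subseteq[n]}|h(S)-g(S)| .
\end{equation}

\begin{theorem}\label{thm:dist}
From any integer-valued polymatroid $h$ on $[n]$ with all $h(\{i\})\ge1$, one can explicitly construct a DAG $G_h$ such that
\begin{equation}
\frac{\Delta(h)}{n}\ \le\ m(G_h)-e(G_h)\ \le\ \big(h([n])+1\big)\,\Delta(h).
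\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows from this and the theorem of \citet{y25} that no algorithm decides, given $n$ and an integer vector $h$, whether $h\in\overline{\Gamma}{}^*_n$. We use that theorem nowhere else.

Related undecidability results concern network coding and conditional independence implication \citep{ky22,l23}, while \citet{bd19} give a learning problem on the continuum which is independent of set theory. Here the input is a finite graph and the estimand is the ordinary average treatment effect.

\section{A chain of v-structures}\label{sec:chain}

Let $Z$ be a set of $d$ nodes forming a complete DAG, so that their joint law is unrestricted. A \emph{demand} is a triple $(A,B,r)$ with $A,B\subseteq Z$ and an integer $0\le r\le\min(|A|,|B|)$. The sets may overlap, and we write $Z_A$ for the vector of values of $A$. Informally, the demand is met when $Z_A$ and $Z_B$ share $r\log K$ of information.

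Take $k\ge1$ demands and an integer $s>d$, and set $J=2k+1$. We build a chain of $J$ links. The even links $j=2,4,\ldots,2k$ carry the demands $(A_j,B_j,r_j)$. The odd links are buffers, with $A_j=B_j=\emptyset$ and $r_j=0$. Link $j$ has its own set $U_j$ of $s-r_j$ root nodes, and consecutive links meet at single colliders $W_1,\ldots,W_{J-1}$:
\begin{equation}
X\leftarrow U_1\to W_1\leftarrow U_2\to W_2\leftarrow\cdots\to W_{J-1}\leftarrow U_J\to Y .
\end{equation}
With $W_0=X$ and $W_J=Y$, the full list of edges other than those within $Z$ is
\begin{equation}
U_j\cup A_j\to W_{j-1},\qquad U_j\cup B_j\to W_j,\qquad W_{j-1}\to Y,\qquad j=1,\ldots,J .
\end{equation}
In Sections~\ref{sec:chain} to~\ref{sec:lower}, $G$ denotes this graph.

\begin{lemma}\label{lem:m}
$m(G)=s$.
\end{lemma}

\begin{proof}
The set $U_1=\mathrm{pa}(X)$ satisfies the back-door criterion and has size $s$.

Now delete $X\to Y$, moralise the subgraph of ancestors of $X$ and $Y$, and remove fewer than $s$ covariates. For each link $j$, either a node of $U_j$ remains, or fewer than $r_j$ nodes of $Z$ were removed. In the second case a node of $A_j$ and a node of $B_j$ remain. In both cases we have a remaining parent of $W_{j-1}$ and a remaining parent of $W_j$ which are equal or adjacent. Any two parents of $W_j$ are adjacent after moralisation, so these nodes connect $X$ to $Y$. The removed set therefore fails the back-door criterion.
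\end{proof}

If every link were a hidden common cause, the effect would not be identified \citep{tp02}. We will see that an observed link behaves like a hidden one when its two ends share too many values for the sample to cover. One link that shares less is enough for estimation, and the links compete because they all draw on the same $Z$.

\section{A combined estimator}\label{sec:upper}

Fix $\delta\ge0$. Given a law $Q$ of $Z$, call a value $z$ \emph{thin} for the even link $j$ if the marginal probabilities satisfy
\begin{equation}\label{eq:thin}
Q(z_{A_j},z_{B_j})\le K^{r_j-\delta}\,Q(z_{A_j})\,Q(z_{B_j}).
\end{equation}

\begin{proposition}\label{prop:upper}
If $\sup_Q Q(Z\text{ is thin for no even link})\to0$ as $K\to\infty$, then
\[
e(G)\le\max(d+2J,\ s-\delta).
\]
\end{proposition}

We split the population according to which link is thin and use a different adjustment set on each part. These sets are too large for stratification, so we evaluate the adjustment formula at a Bayesian predictive law. The difficulty is that, under a predictive law, the unknown tables themselves act as a hidden confounder. We show that a little side information removes this confounding, and then that the side information is too small to affect the prediction. The first step adapts the pinning argument of \citet{m08} and \citet{rt12}. The second uses the chain rule as in \citet{b87}.

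For the proof, fix $\alpha>\max(d+2J,s-\delta)$ and $N=\lceil K^\alpha\rceil$. Since $\alpha$ is arbitrary, we may use $2N$ observations. Distances between laws are in $\ell_1$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the tables, laws $Q$ and priors that appear.

\step{Splitting the population} Let $Q$ be the empirical law of $Z$ in the first $N$ observations. Its expected distance from the true law is at most $\sqrt{K^d/N}\le K^{-J}$. With probability $1-o(1)$, the true tables therefore lie in the compact set $\Theta$ of tables whose law of $Z$ is within $1/K$ of $Q$. We now treat $Q$ as fixed and work with the other $N$ observations.

Let $E_j$ be the set of $z$ whose first thin even link is $j$. Let $Y^x$ be drawn from the table of $Y$ with $X$ set to $x$. By hypothesis, on $\Theta$ we have
\begin{equation}\label{eq:split}
\psi_x=\sum_{j\text{ even}}\psi_{x,j}+o(1),\qquad \psi_{x,j}=\Pr(Z\in E_j,\ Y^x=1).
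\end{equation}
It is enough to estimate each term, so fix $x$ and $j$.

The sample space is finite, and the risk of a $[0,1]$-valued estimator is convex and continuous in the estimator. By the minimax theorem, it suffices to show that every finitely supported prior on $\Theta$ has Bayes risk $o(1)$. From now on $\theta$ is drawn from such a prior.

\step{The adjustment formula} Put $C=(Z,U_j,W_1,\ldots,W_{j-1})$. For a law $\rho$ of $(C,X,Y^x)$ define
\begin{equation}
\Psi(\rho)=\sum_{c:\,z\in E_j}\rho(c)\,\mu(c),\qquad \mu(c)=\rho(Y^x=1\mid C=c,X=x),
\end{equation}
where an undefined conditional probability may take any value in $[0,1]$. This involves only the law of the observable vector $O=(C,X,Y^x1\{X=x\})$. Write $\|\rho-\rho'\|$ for the distance between the two laws of $O$, restricted to $Z\in E_j$. If $\rho(X=x\mid C)\ge\eta$, then for every $\rho'$
\begin{equation}\label{eq:lip}
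|\Psi(\rho)-\Psi(\rho')|\le\frac2\eta\,\|\rho-\rho'\| .
\end{equation}
To see this, write the difference as $\sum(\rho-\rho')(c)\mu'(c)+\sum\rho(c)(\mu-\mu')(c)$. The first sum is at most $\|\rho-\rho'\|$ in absolute value. For the second, use $\rho(c)\le\rho(c,x)/\eta$ and
\[
\rho(c,x)(\mu-\mu')(c)=(1-\mu'(c))\,(\rho-\rho')(c,x,1)-\mu'(c)\,(\rho-\rho')(c,x,0).
\]
Since $C$ contains no descendant of $X$, the condition for \eqref{eq:lip} holds under every $\theta$, and hence under every mixture of them.

\step{A reduced model} The parents of $W_{j-1}$ are $U_{j-1},U_j,A_j$, and those of $W_j$ are $U_j,B_j,U_{j+1}$. Summing out the more distant parts of the chain leaves just two further kernels,
\[
g(X,W_1,\ldots,W_{j-2}\mid U_{j-1},Z)\quad\text{and}\quad g'(Y^x\mid U_{j+1},Z,W_1,\ldots,W_j).
\]
For each $\theta$ we shrink these to a manageable size.

First replace the law of $Z$ by $Q$. Given $(Z,U_j)$, the law of $(X,W_1,\ldots,W_j,Y^x)$ is an average over $U_{j-1}$ of probability vectors with at most $4K^{J-1}$ entries. Replace the law of $U_{j-1}$ by the empirical law of $K^J$ independent draws. By Cauchy--Schwarz, the expected change is at most $\sqrt{4K^{J-1}/K^J}=2K^{-1/2}$. Fix a list of draws for which the change, averaged over $(Z,U_j)$, is at most this. Then do the same for $U_{j+1}$.

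Finally, round the law of each node of $U_j$, and the rows of $g$ and $g'$ at the listed values, to probability vectors with denominator $K^{J+1}$. Denote the results by $\tilde p,\tilde g,\tilde g'$. The reduced model samples as follows.
\begin{enumerate}
\item Draw $Z\sim Q$ and $U_j\sim\tilde p$ independently. Set $a=(U_j,Z_{A_j})$ and $b=(U_j,Z_{B_j})$.
\item Draw a uniform position $I$ in the first list, and draw $W_{j-1}$ from its true table at that entry and $a$. Call the pair $\Lambda_a=(I,W_{j-1})$. Independently, draw $\Lambda'_b=(I',W_j)$ from the second list and $b$.
\item Draw $(X,W_1,\ldots,W_{j-2})$ from $\tilde g(\cdot\mid I,Z)$, and then $Y^x$ from $\tilde g'(\cdot\mid I',Z,W_1,\ldots,W_j)$.
\end{enumerate}
Its law of $(C,X,Y^x)$ is within $O(K^{-1/2})$ of the law under $\theta$.

\step{Side information} Let $S_0$ record $\tilde p,\tilde g,\tilde g'$, together with $\psi_{x,j}$ rounded down to a multiple of $1/K$. It is a function of $\theta$ with $O(K^{d+2J-1})$ entries of $O(\log K)$ bits each. Given $S_0$, only step 2 of the reduced model is unknown.

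We also probe the right half of step 2. Let $\nu'$ be the law of $b$ under which $U_j$ is uniform and $Z_{B_j}$ independently follows $Q$. A \emph{probe} is a pair $(b,\Lambda'_b)$ with $b\sim\nu'$. Given $\theta$, probes are independent of each other and of the data. Let $S_t$ consist of $S_0$ and the first $t$ probes. Choose $T=\lceil K^{\alpha'}\rceil$ with $\max(0,s-\delta)<\alpha'<\alpha$. Each probe has $O(\log K)$ bits, so
\begin{equation}\label{eq:ent}
H(S_T)=o(N).
\end{equation}

Let $D_i=(O_1,\ldots,O_i)$ be the first $i$ observed vectors. Let $\rho_i$ and $\rho_{i,t}$ be the laws of $(C,X,Y^x)$ for a new unit, given $D_i$ and given $(D_i,S_t)$ respectively. We write $\bar E$ for expectation followed by averaging over $0\le i<N$ and $0\le t<T$.

\step{Removing the confounding} Let $\iota_{i,t}(a,b)$ be the mutual information between new draws of $\Lambda_a$ and $\Lambda'_b$, under their conditional law given the realised $(D_i,S_t)$. Its average over $b\sim\nu'$ is the information which probe $t+1$ gives about $\Lambda_a$. Since $\Lambda_a$ takes at most $K^{J+1}$ values, the chain rule gives, for every $a$,
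\begin{equation}\label{eq:pin}
\sum_{t<T}E\Big[\sum_b\nu'(b)\,\iota_{i,t}(a,b)\ \Big|\ D_i,S_0\Big]\le(J+1)\log K .
\end{equation}
Let $\nu$ be the law of $a$ in step 1, which is determined by $S_0$. Using \eqref{eq:thin}, and the fact that $U_j$ has $K^{s-r_j}$ values,
\begin{equation}\label{eq:change}
\sum_{u}\sum_{z\in E_j}\tilde p(u)Q(z)\,\iota_{i,t}\big((u,z_{A_j}),(u,z_{B_j})\big)\le K^{s-\delta}\sum_{a,b}\nu(a)\nu'(b)\,\iota_{i,t}(a,b).
\end{equation}
By \eqref{eq:pin}, applying $\bar E$ to the right side gives at most $K^{s-\delta}(J+1)\log K/T=o(1)$.

Consider the posterior mixture of the reduced models given $(D_i,S_t)$, which is within $O(K^{-1/2})$ of $\rho_{i,t}$. In this mixture, replace the joint law of $(\Lambda_a,\Lambda'_b)$ by the product of its marginals for each $(a,b)$, keeping steps 1 and 3. Call the resulting law $\rho^\circ$. By \eqref{eq:change} and the inequalities of Pinsker and Jensen, the distance between $\rho_{i,t}$ and $\rho^\circ$, as laws of $(C,X,Y^x)$ restricted to $Z\in E_j$, has $\bar E$-mean $o(1)$.

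Under $\rho^\circ$, the pair $\Lambda'_b$ is independent of $(X,W_1,\ldots,W_{j-1})$ given $(Z,U_j)$, and $Y^x$ is drawn using only $\Lambda'_b$ and $C$. Hence $Y^x$ is independent of $X$ given $C$. We may therefore take $\rho^\circ(Y^x=1\mid c)$ as the conditional probability in $\Psi$, which gives
\[
\Psi(\rho^\circ)=\rho^\circ(Z\in E_j,Y^x=1).
\]
On the other hand,
\[
\rho_{i,t}(Z\in E_j,Y^x=1)=E[\psi_{x,j}\mid D_i,S_t],
\]
and this is within $1/K$ of $\psi_{x,j}$ because $S_0$ contains its rounded value. With \eqref{eq:lip} we conclude that
\begin{equation}\label{eq:first}
\bar E\,|\Psi(\rho_{i,t})-\psi_{x,j}|=o(1).
\end{equation}

\step{Dropping the side information} For each $t\le T$, the chain rule and \eqref{eq:ent} give
\[
\frac1N\sum_{i<N}I(O_{i+1};S_t\mid D_i)\le\frac{H(S_T)}{N}=o(1).
\]
Pinsker's inequality turns this into $\bar E\|\rho_{i,t}-\rho_i\|=o(1)$. Together with \eqref{eq:lip} and \eqref{eq:first},
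\begin{equation}
\bar E\,|\Psi(\rho_i)-\psi_{x,j}|=o(1).
\end{equation}
Each $\Psi(\rho_i)$ depends only on the data and the prior, so the Bayes risk is $o(1)$. Adding the resulting minimax estimators as in \eqref{eq:split} proves Proposition~\ref{prop:upper}. \qed

\section{A lower bound}\label{sec:lower}

When all demands can nearly be met at once, no estimator can gain much.

\begin{proposition}\label{prop:lower}
Let $\delta\ge0$. Suppose that for infinitely many $K$ there is a law $Q$ of $Z$ with the following property. For each even $j$, some variable $\kappa_j$ is almost surely both a function of $Z_{A_j}$ and a function of $Z_{B_j}$, and takes no value with probability above $K^{\delta-r_j}$. Then $e(G)\ge s-\delta$.
\end{proposition}

As in \citet{rr97}, we hide the confounding in random tables, and as in \citet{zbhk24} we match moments. To carry the matching along the chain we let the colliders test labels for equality, an idea related to the disjoint unions of \citet{els79}.

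We may assume $\delta<s$. Fix $0\le\alpha<s-\delta$ and $N=\lceil K^\alpha\rceil$, and choose an integer $L\ge1$ with $(L+1)\alpha<L(s-\delta)$.

\step{Matching moments} Choose distinct rationals $q_0,\ldots,q_L\in[\eta,1-\eta]$. There are integers $c_0,\ldots,c_L$, not all zero, with $\sum_i c_iq_i^v=0$ for $v=1,\ldots,L$. The Vandermonde matrix is invertible, so $\sum_i c_i\ne0$.

Create $|c_i|$ labels for each $i$, giving $\ell$ labels in all. For a label $u$ created for $i$, set $\pi_u=q_i$ and $\mu_u^\pm=1\{\pm c_i>0\}$. Then
\begin{equation}\label{eq:mom}
\sum_u\mu_u^+\pi_u^v=\sum_u\mu_u^-\pi_u^v\quad(1\le v\le L),\qquad\text{but}\qquad\sum_u\mu_u^+\ne\sum_u\mu_u^- .
\end{equation}
None of these choices depends on $K$.

\step{Two priors} Let $Z\sim Q$ and let all nodes of the $U_j$ be uniform. The \emph{key} of link $j$ is $U_j$ for odd $j$ and $(U_j,\kappa_j)$ for even $j$. Both $W_{j-1}$ and $W_j$ can compute it from their parents, and none of its values has probability above $K^{\delta-s}$.

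Assign an independent uniform label to every value of every key. For a unit whose keys have labels $\lambda_1,\ldots,\lambda_J$, define
\begin{equation}
X\sim\mathrm{Bernoulli}(\pi_{\lambda_1}),\qquad W_j=1\{\lambda_j=\lambda_{j+1}\}\quad(1\le j<J),\qquad Y=X\,\mu^\pm_{\lambda_J}\prod_{j=1}^{J-1}W_j .
\end{equation}
Each assignment of labels gives valid tables for $G$, so the two signs define two priors.

The effect $\psi$ is the population average of $1\{\lambda_1=\cdots=\lambda_J\}\mu^\pm_{\lambda_1}$. Its prior mean is $\ell^{-J}\sum_u\mu_u^\pm$. Its prior variance is at most the probability that two independent units share a key, which is at most $JK^{\delta-s}$. By \eqref{eq:mom}, $\psi$ concentrates at different constants under the two priors.

\step{Collisions} Join two sampled units if they have the same key at some link. A component with more than $L$ units contains a sequence of $L+1$ units, each after the first sharing a key with an earlier one. Revealing the units in this order bounds the probability of such a component by
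\begin{equation}\label{eq:coll}
N^{L+1}\big(LJK^{\delta-s}\big)^L=o(1).
\end{equation}
The sampled values of $Z,U_1,\ldots,U_J$ have the same law under both priors. Condition on values for which all components have at most $L$ units. Different components use independent labels, so we may compare the priors one component at a time.

Within a component, condition also on which keys received equal labels. This pattern has the same law under both priors, and it determines all the colliders. Given the pattern, the labels of its classes form a uniformly random injection into the $\ell$ labels.

A unit's outcome involves $\mu^\pm$ only when $\lambda_J=\lambda_1$. The probability of any value of its pair $(X,Y)$ is therefore an affine function of $(\pi_{\lambda_1},\pi_{\lambda_1}\mu^\pm_{\lambda_1})$. The probability of the whole component is then an average, over injections, of a polynomial of degree at most $L$ in these quantities. Inclusion--exclusion over coinciding labels expresses this average as a polynomial, the same for both signs, in the power sums
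\[
\sum_u\pi_u^v\,(\pi_u\mu_u^\pm)^w,\qquad v+w\le L .
\]
For $w=0$ these do not involve $\mu^\pm$. For $w\ge1$ they agree by \eqref{eq:mom}, since $\mu_u^\pm\in\{0,1\}$.

The total variation distance between the two marginal laws of the data is thus bounded by \eqref{eq:coll}. A uniformly consistent estimator of $\psi$ would distinguish them with vanishing error, so none exists. This proves Proposition~\ref{prop:lower}. \qed

\section{Computing the exponent}

\subsection{A worked example}

Take $Z=\{Z_1,Z_2\}$ with the demands $(\{Z_1\},\{Z_2\},1)$ and $(Z,Z,2)$, so that $J=5$, and let $s=13$. The first demand asks the two variables to be equal and the second asks them to be independent.

If $z$ is thin for neither link, then
\[
K^{1-\delta}Q(z_1)Q(z_2)<Q(z)<K^{\delta-2}.
\]
One of $Q(z_1)$ and $Q(z_2)$ is then below $K^{\delta-3/2}$, which has probability at most $2K^{\delta-1/2}$. Proposition~\ref{prop:upper} therefore applies for every $\delta<\frac12$.

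Conversely, when $K$ is a square, take $Z_1=(\xi_0,\xi_1)$ and $Z_2=(\xi_0,\xi_2)$ with the $\xi_i$ independent and uniform on $\sqrt K$ values. The shared variables $\xi_0$ and $(\xi_0,\xi_1,\xi_2)$ satisfy Proposition~\ref{prop:lower} with $\delta=\frac12$. Hence
\begin{equation}
m(G)=13,\qquad e(G)=12\tfrac12 .
\end{equation}
The exponent need not be an integer, so in general it is not the size of any set of nodes.

\subsection{Entropy vectors}

We now prove Theorem~\ref{thm:dist}. The encoding of $h$ by capacities and demands is in the spirit of the network coding construction of \citet{cg08}.

For each nonempty $S\subseteq[n]$ take a block $V_S$ of $h(S)$ nodes, and let $Z$ be the disjoint union of the blocks. Write $V_i=V_{\{i\}}$ and $V(S)=\bigcup_{i\in S}V_i$. The demands are
\begin{equation}\label{eq:dem}
\big(V_S,\,V(S),\,h(S)\big)\ \text{ for each } S,\qquad \big(V_S,\,V_i,\,h(\{i\})\big)\ \text{ for each } S \text{ and } i\in S .
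\end{equation}
They satisfy $r\le\min(|A|,|B|)$ because $h$ is subadditive and monotone. Let $G_h$ be the resulting chain with $s=d+2J+h([n])$. By Lemma~\ref{lem:m}, $m(G_h)=s$. We abbreviate $\Delta(h)$ to $\Delta$.

\step{The saving is at least $\Delta/n$} For $\Delta=0$ this is \eqref{eq:em}, so let $0\le\delta<\Delta/n$. Suppose that under some $Q$ the event that $Z$ is thin for no even link has probability $\varepsilon>0$. Let $Q^*$ be $Q$ conditioned on this event. For each demand $(A,B,r)$, the mutual information under $Q^*$ is
\begin{align*}
I^*(Z_A;Z_B)={}&E^*\log\frac{Q(Z_A,Z_B)}{Q(Z_A)Q(Z_B)}+\mathrm{KL}(Q^*_{AB}\|Q_{AB})\\
&-\mathrm{KL}(Q^*_A\|Q_A)-\mathrm{KL}(Q^*_B\|Q_B).
\end{align*}
The first term is at least $(r-\delta)\log K$ and the second is nonnegative. The last two divergences are each at most $\log(1/\varepsilon)$. Therefore
\[
I^*(Z_A;Z_B)\ge(r-\delta')\log K,\qquad \delta'=\delta+\frac{2\log(1/\varepsilon)}{\log K}.
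\]
The first demands in \eqref{eq:dem} give $H^*(V(S))\ge(h(S)-\delta')\log K$. Since $H^*(V_i)\le h(\{i\})\log K$, the second give $H^*(V_i\mid V_S)\le\delta'\log K$, and so
\[
H^*(V(S))\le H^*(V_S)+\sum_{i\in S}H^*(V_i\mid V_S)\le(h(S)+n\delta')\log K .
\]
The entropy vector of $V_1,\ldots,V_n$, divided by $\log K$, lies in the cone $\overline{\Gamma}{}^*_n$ and is within $n\delta'$ of $h$. Thus $\Delta\le n\delta'$, which rearranges to
\begin{equation}
\varepsilon\le K^{-(\Delta/n-\delta)/2}.
\end{equation}
This tends to zero uniformly in $Q$, so Proposition~\ref{prop:upper} applies. The cone contains zero, so $\delta\le\Delta\le h([n])$ and $s-\delta\ge d+2J$. We obtain $e(G_h)\le s-\delta$, and let $\delta\uparrow\Delta/n$.

\step{The saving is at most $(h([n])+1)\Delta$} Take $\Delta<\gamma'<\gamma$. Choose finitely valued $\xi_1,\ldots,\xi_n$ whose entropies in bits satisfy $|H(\xi_S)-h(S)|<\gamma'$ for all $S$. Let $\xi^t$ consist of $t=\lfloor\log_2K/(1+\gamma)\rfloor$ independent copies. By the law of large numbers, the event
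\[
2^{-t(h(S)+\gamma')}\le p(\xi_S^t)\le2^{-t(h(S)-\gamma')}\quad\text{for all nonempty }S
\]
has probability tending to one. We condition on it.

Since $h(S)\ge1$, the variable $\xi_S^t$ now takes at most $K^{(h(S)+\gamma)/(1+\gamma)}\le K^{h(S)}$ values. We store it injectively in the block $V_S$, which defines $Q$. The two sides of a demand in \eqref{eq:dem} then share $\xi_S^t$ or $\xi_i^t$ respectively. For large $K$, each value of $\xi_S^t$ has conditional probability at most
\[
2\cdot2^{-t(h(S)-\gamma')}\le K^{-(h(S)-\gamma)/(1+\gamma)}\le K^{(h([n])+1)\gamma-h(S)} .
\]
Proposition~\ref{prop:lower} gives $e(G_h)\ge s-(h([n])+1)\gamma$. Letting $\gamma\downarrow\Delta$ completes the proof of Theorem~\ref{thm:dist}. \qed

\step{A non-Shannon example} For $n=4$, let $h$ equal 2 on singletons, 3 on all pairs except $h(\{1,2\})=4$, and 4 on larger sets. This is a polymatroid, so it obeys every Shannon inequality. The inequality of \citet{zy98},
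\[
2I(\xi_3;\xi_4)\le I(\xi_1;\xi_2)+I(\xi_1;\xi_3,\xi_4)+3I(\xi_3;\xi_4\mid\xi_1)+I(\xi_3;\xi_4\mid\xi_2),
\]
reads $2\le1$ when evaluated at $h$. Hence $\Delta(h)>0$, and this information inequality implies that adjustment in $G_h$ can be beaten by a power of $K$.

\subsection{Undecidability}

To prove Theorem~\ref{thm:main}, suppose that an algorithm decides whether $e(G)=m(G)$. We use it to decide whether a given integer vector $h$ lies in $\overline{\Gamma}{}^*_n$.

If $h$ is not a polymatroid, the answer is no. Otherwise delete every $i$ with $h(\{i\})=0$. Such elements change no value of $h$ and can be represented by constants, so deleting them does not affect membership. If no elements remain, the answer is yes. In the remaining case we construct $G_h$, and Theorem~\ref{thm:dist} gives
\begin{equation}
e(G_h)=m(G_h)\iff\Delta(h)=0\iff h\in\overline{\Gamma}{}^*_n .
\end{equation}
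This would decide membership, contradicting \citet{y25}. \qed

\section{Conclusions}

For a single binary v-structure, combining adjustment estimators gives a small gain in variance. For chains of v-structures with $K$ levels, using different adjustment sets on different parts of the population can save a power of $K$ in sample size. Whether such a saving is possible is undecidable, even though the graph is known, nothing is hidden and overlap holds. Any computable graphical criterion for the rate optimality of adjustment must therefore be incomplete.

Our results concern the threshold for uniform consistency, and we make no claim that the estimator of Section~\ref{sec:upper} is computationally practical. They also leave open whether $e(G)$ can be approximated to any given precision. By Theorem~\ref{thm:dist}, such an algorithm would certify every integer vector that lies outside the closed cone of entropy vectors.

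\begin{thebibliography}{99}

\bibitem[Barron(1987)]{b87} A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer, 1987.

\bibitem[Ben-David et~al.(2019)]{bd19} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem[Chan and Grant(2008)]{cg08} T.~Chan and A.~Grant. Dualities between entropy functions and network codes. \emph{IEEE Transactions on Information Theory}, 54:4470--4487, 2008.

\bibitem[Choo et~al.(2024)]{csbs24} D.~Choo, C.~Squires, A.~Bhattacharyya and D.~Sontag. Probably approximately correct high-dimensional causal effect estimation given a valid adjustment set. arXiv:2411.08141, 2024.

\bibitem[Erd\H{o}s et~al.(1979)]{els79} P.~Erd\H{o}s, L.~Lov\'asz and J.~Spencer. Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}, 165--172. Academic Press, 1979.

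\bibitem[Henckel et~al.(2022)]{hpm22} L.~Henckel, E.~Perkovi\'c and M.~H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{Journal of the Royal Statistical Society B}, 84:579--599, 2022.

\bibitem[K\"uhne and Yashfe(2022)]{ky22} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

\bibitem[Kuipers and Moffa(2022)]{km22} J.~Kuipers and G.~Moffa. The variance of causal effect estimators for binary v-structures. \emph{Journal of Causal Inference}, 10:90--105, 2022.

\bibitem[Kuipers and Moffa(2025)]{km25} J.~Kuipers and G.~Moffa. The covariance of causal effect estimators for binary v-structures. arXiv:2503.14242, 2025.

\bibitem[Li(2023)]{l23} C.~T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory}, 69:3493--3510, 2023.

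\bibitem[Montanari(2008)]{m08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403, 2008.

\bibitem[Raghavendra and Tan(2012)]{rt12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proceedings of SODA}, 2012.

\bibitem[Robins and Ritov(1997)]{rr97} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.

\bibitem[Rotnitzky and Smucler(2020)]{rs20} A.~Rotnitzky and E.~Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.

\bibitem[Tian and Pearl(2002)]{tp02} J.~Tian and J.~Pearl. A general identification condition for causal effects. In \emph{Proceedings of AAAI}, 567--573, 2002.

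\bibitem[Yashfe(2025)]{y25} G.~Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

\bibitem[Zeng et~al.(2024)]{zbhk24} Z.~Zeng, S.~Balakrishnan, Y.~Han and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

\bibitem[Zhang and Yeung(1997)]{zy97} Z.~Zhang and R.~W. Yeung. A non-Shannon-type conditional inequality of information quantities. \emph{IEEE Transactions on Information Theory}, 43:1982--1986, 1997.

\bibitem[Zhang and Yeung(1998)]{zy98} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Transactions on Information Theory}, 44:1440--1452, 1998.

\end{thebibliography}

\end{document}
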